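# The Compilation Complexity of Byzantine Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the Bradley-Terry-Luce (BTL) weights of $n$ objects when a constant fraction of the voters is Byzantine. Datar, Rajkumar and Augustine showed that Rank-Centrality fails in this setting, and gave algorithms with error $O(\sqrt{\log\log n/\log n})$ on sparse Erdős-Rényi graphs. Run on a whole electorate, all of these algorithms are anonymous and read the ballots through polynomially many counters. We show that, for a large electorate, the best error of any rule with these two properties is $\Theta(\log^{-3/2}n)$.

The lower bound comes from a theorem about every deterministic anonymous rule, on every graph of maximum degree $d$. If the rule has error $1/(D\sqrt d)$, then summarizing the ballots of $s$ voters takes at least $\min\{e^{\Omega(D)},\Omega(sD^2/\log s)\}$ bits. On expanders we match both terms, up to logarithmic factors and the constant in the exponent. We also show that the obstruction disappears without anonymity.

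## 1 Introduction

Rank aggregation turns the pairwise preferences of many voters into scores for $n$ objects. In the BTL model, object $i$ has a weight $w_i>0$ and beats object $j$ with probability $w_i/(w_i+w_j)$. The standard estimators, maximum likelihood and Rank-Centrality [Negahban et al., 2017], need only the number of wins on each pair. Each precinct can therefore report a table of counts and discard its ballots.

Datar et al. [2022] let $F$ of the $K$ voters be Byzantine. These voters collude, and they know the weights, the algorithm and the good votes. Rank-Centrality then has error $\Omega(F/K)$. The Byzantine Spectral Ranking algorithm (BSR) and its fast variant (FBSR) restore consistency by examining patterns of answers around each object. They too can be run from a table of counts, although a larger one. Their error bound, however, decays very slowly with $n$. We ask whether a better summary of the ballots can repair this.

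### 1.1 Overview of our Results

Throughout this overview, $F/K$ is a constant in $(0,1/2)$. Error means $\|\pi-\tilde\pi\|/\|\tilde\pi\|$, where $\pi$ is the output and $\tilde\pi$ is the normalized weight vector.

**Theorem 1 (Informal, from Datar et al. [2022]).** *On $G(n,p)$ with $p=C\log n/n$ and $k\in\Omega(\log n)$ votes per edge, FBSR has error*
$$O\left(\max\left\{\frac{\log n}{k},\sqrt{\frac{\log\log n}{\log n}}\right\}\right).$$

More votes do not reduce the second term. We determine how far it can be lowered by any method that works from counts.

**Theorem 2 (Informal).** *On the same graph, let $n^3\le m\le \mathrm{poly}(n)$ and $F\ge12m$. The optimal error of a rule that reads the ballots through $m$ counters is $\Theta(\log^{-3/2}n)$.*

The counters may count arbitrary properties of a whole ballot. In fact the lower bound does not need counters at all. It applies to any rule that treats the voters symmetrically, and to any summary from which the rule can be evaluated.

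**Theorem 3 (Informal).** *On a graph of maximum degree $d$, a deterministic anonymous rule with error $1/(D\sqrt d)$ needs*
$$\min\left\{e^{\Omega(D)},\ \Omega\left(\frac{sD^2}{\log s}\right)\right\}$$
*bits to summarize $s\le F/12$ ballots. On an expander, for $\log n\le D\le c\sqrt n$ and $s\ge n^2$, it suffices to use $\min\{e^{O(D)},O(sD^2)\}\cdot\log s$ bits.*

Thus the summary must grow almost linearly with the precinct until the precinct is exponentially large in $D$. For example, take the graph of Theorem 1 and a polynomial electorate. Error $n^{-\alpha}$, for $0<\alpha<1/2$, then costs $n^{2\alpha}$ bits *per voter*, up to logarithms. In contrast, a deterministic procedure that may depend on the order of the ballots reaches error $O(1/\sqrt{nd})$ with $\mathrm{poly}(n,\log K)$ bits in total (Theorem 8).

### 1.2 Related Works

Adversarial BTL models include voters who reverse their preferences [Suh et al., 2017], corrupted edges [Agarwal et al., 2020] and semi-random comparison graphs [Lee et al., 2026]. We use the adversary of Datar et al. [2022], and compare with their results in Section 3.4.

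The closest lower bound in robust voting is due to Liu and Moitra [2023]. For the Mallows model, they show that seeing each voter's order on only a few alternatives rules out dimension-free accuracy. Halpern et al. [2024] also study rules computed from incomplete votes. These results restrict what is asked of a voter. We collect complete ballots and restrict only how much is retained.

The number of bits needed to summarize a sub-electorate is called *compilation complexity*. It was introduced by Chevaleyre et al. [2009] and studied further by Xia and Conitzer [2010], who bound it for particular voting rules. We know of no earlier bound that derives growth with the electorate from robustness alone.

Statistical query lower bounds are known for robust estimation [Diakonikolas et al., 2017] and for non-interactive learning [Dagan and Feldman, 2020]. They concern averages reported with adversarial noise. Our summaries are exact and need not be averages.

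Our proof borrows several tools:

- Bernstein's inequality is used as in the polynomial method [Nayak and Wu, 1999].
- The bound on information per ballot is the usual direct-sum argument [Bar-Yossef et al., 2004].
- Lemma 9 is modelled on complex hypercontractivity [Beckner, 1975; Weissler, 1979].

The square-root dependence on the number of bits parallels the Fisher information bounds of Barnes et al. [2020].

## 2 Problem Setting

Let $G=([n],E)$ have maximum degree $d\ge1$. A *ballot* $x\in\{0,1\}^E$ names a winner on every edge. Each of the $K-F$ good voters independently draws a ballot from the BTL law $P_w$, under which the edges are independent. The $F<K/2$ Byzantine voters see everything and then cast any ballots they like. This is the model of Datar et al. [2022] with every voter assigned to every edge.

Write $\eta=F/K$ and $\tilde\pi=w/\sum_iw_i$. The *skew* of $w$ is $\max_{i,j}w_i/w_j$. We write $P_wf$ for the expectation of $f$ under $P_w$.

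A *profile* is a multiset of ballots, and $+$ denotes multiset union. A *rule* $\mathcal R$ is any map from profiles of size $K$ to $\mathbb R^n$. Rules are thus deterministic and anonymous, with no limit on computation. A profile $A$ of size $K-F$ is *$(w,\delta)$-safe* if
$$\|\mathcal R(A+B)-\tilde\pi\|\le\delta\|\tilde\pi\|\quad\text{for every profile $B$ of size $F$.}$$
Fix $b\ge2$. The rule *has error $\delta$* if, for every $w$ of skew at most $b$, the good ballots are $(w,\delta)$-safe with probability at least $2/3$.

Two profiles of size $s$ are *equivalent*, written $A\equiv A'$, if $\mathcal R(A+B)=\mathcal R(A'+B)$ for all $B$ of size $K-s$. The *compilation complexity* $M_s(\mathcal R)$ is the base-2 logarithm of the number of equivalence classes. A precinct of $s$ voters must report this many bits. It is also a lower bound on the memory of any deterministic one-pass algorithm for $\mathcal R$.

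A *tally rule with $m$ counters* is a function of $\sum_v\phi(x_v)$, for some map $\phi$ from ballots to $\{0,1\}^m$. Such a rule has $M_s\le m\log_2(s+1)$.

## 3 Results for Anonymous Rules

### 3.1 Failure of Short Summaries

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every graph $G$. Let $2\le s\le F/12$, let $M_s(\mathcal R)\le M$, and put*
$$\delta=\frac{c\,\eta}{\sqrt d}\left(\log\Big(2+\frac M\eta\Big)+\sqrt{\frac{M\log s}{\eta s}}\right)^{-1}.$$
*Then there is a $w$ of skew at most $2$ for which the good ballots are $(w,\delta)$-safe with probability at most $e^{-2\eta^2K/9}$.*

The hard weights lie on a random closed curve. Let $a=\gamma/\sqrt d$, where $\gamma\le1/4$ is a small absolute constant. Draw $\omega$ uniformly from $[0,2\pi)^n$ and set
$$w^\omega_i(z)=1+a\cos(\omega_i+z),\qquad \nu=\mathbb E_\omega P_{w^\omega(0)}.$$
For a function $f$ of one ballot, $P_wf$ is a rational function of $w$. Hence $P_{w^\omega(z)}f$ is holomorphic for $|\mathrm{Im}\,z|\le1$. The next lemma bounds it off the real axis, with no dependence on $n$.

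**Lemma 5.** *Let $q\ge2$, $q'=q/(q-1)$ and $|\mathrm{Im}\,z|\le q^{-1/2}$. For every $f$,*
$$\mathbb E_\omega\big|P_{w^\omega(z)}f\big|\le\|f\|_{L^{q'}(\nu)}.$$

*Proof Sketch of Theorem 4.* Define the distance between two profiles as the number of ballots that must be added to each to make them equivalent. An accurate rule keeps the safe profiles of two well-separated weight vectors at distance $F$. We move the good voters from one weight vector to the other, one at a time. It suffices to show that each step changes the expected distance by at most $\eta/6$.

To bound a step, we hide the changing ballot in a precinct among ballots drawn from $\nu$. A short summary carries little information about it. Outside a rare event, its effect is then a mixture of fixed functions with small $L^{q'}$ norm. By Lemma 5, the expected effect is close to a bounded polynomial of logarithmic degree along the curve. Bernstein's inequality shows that it changes slowly. $\square$

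The full proofs are in Appendices A.1 and A.2.

**Remark.** The proof uses only that a good ballot is a function of $d$ exponential clocks per object. A Plackett-Luce order needs one clock per object. So Theorem 4 also holds, with $d=1$, when ballots are complete rankings and the good voters follow the Plackett-Luce model.

### 3.2 Two Summaries for Byzantine Ranking

Suppose $F\le(1-\epsilon)K/2$, and put $r=3/\sqrt\epsilon$. Let $W(x)\in\mathbb R^n$ count the wins of each object on ballot $x$. Let $h_1,\dots,h_n$ be an orthonormal basis whose entries are at most $\sqrt{2/n}$ in absolute value, such as the Hartley basis. Define
$$Z_j(x)=\frac{\langle h_j,W(x)\rangle}{\sqrt d},\qquad y(x)=\frac1{\sqrt n}\big(e^{iZ_j(x)/r}\big)_{j\le n}\in\mathbb C^n=\mathbb R^{2n}.$$
Every ballot, good or Byzantine, gives a unit vector $y(x)$. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^{2n}$ with at most $5^{2n}$ points.

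**Algorithm 1** (with integer parameter $D$)

1. For each $j$, keep a histogram of $Z_j(x)$ rounded to the nearest integer.
2. Keep one of the following.
   - *Moment version:* the sums over all ballots of rounded linear sketches of $y(x)^{\otimes l}$, for $l\le2D$.
   - *Record version:* for each ballot, $D^2$ coordinates of $y(x)$, each rounded to a sign. The coordinates and signs are a fixed function of $x$.
3. For each $u\in\mathcal U$, find a point $t_u$ near which most of the values $\langle u,y(x)\rangle$ lie.
4. Choose $\hat y$ to minimize $\max_{u\in\mathcal U}|\langle u,\hat y\rangle-t_u|$.
5. Estimate $P_wZ_j$ from the phase of $\hat y_j$, using the median of histogram $j$ to choose the branch.
6. Output the normalized weights whose expected win counts best fit these estimates.

Steps 3 and 4 follow the familiar method of combining one-dimensional robust estimates [Lugosi and Mendelson, 2019]. The records resemble the sampling protocol for inner products of Kremer et al. [1999]. Appendix A.3 specifies each step exactly.

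#### 3.2.1 Analysis

Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian of $G$. We assume $\lambda_2\ge d/4$. By the scalar and matrix Chernoff bounds [Tropp, 2015], $G(n,p)$ satisfies this with high probability when $p\ge C\log n/n$.

**Theorem 6.** *There are $c,C>0$, depending only on $\epsilon$ and $b$, such that the following holds. Let $\lambda_2\ge d/4$, $n\ge C$, $K\ge Cn$, $F\le(1-\epsilon)K/2$ and $1\le D\le c\sqrt n$. For both versions of Algorithm 1 and every $w$ of skew at most $b$, the good ballots are $(w,C/(D\sqrt d))$-safe with probability at least $1-e^{-cK}$. Moreover:*

1. *The moment version is a tally rule with at most $n^2e^{CD}$ counters.*
2. *The record version has $M_s\le sD^2\log_2(4n)+3n^2\log_2(s+1)$ for every $s$.*

*Proof Sketch.* In each direction $u$, a strict majority of the values $\langle u,y\rangle$ lie in an interval of length $O(n^{-1/2})$. A polynomial of degree $2D$ locates such a cluster to within $O(1/D)$, and evaluating it needs the moments only to accuracy $e^{-O(D)}$. Alternatively, a single record estimates $\langle u,y\rangle$ to within $O(1/D)$, so a median locates the cluster. $\square$

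**Remark.** Theorem 6 bounds the size of the summary. We make no claim of efficiency for the encoding or the decoding.

### 3.3 Optimality and the Role of Anonymity

**Corollary 7.** *Assume the conditions of Theorem 6 on $G,K,F$. Let $\eta$ be bounded below by a positive constant, and let $n$ be large.*

1. *If $n^3\le m\le\min\{F/12,e^{\sqrt n}\}$, the optimal error of a tally rule with $m$ counters is*
$$\Theta\left(\frac1{\sqrt d\,\log m}\right).$$
2. *If $\log n\le D\le c\sqrt n$ and $n^2\le s\le F/12$, the least compilation complexity $M_s^*$ of a rule with error $1/(D\sqrt d)$ satisfies*
$$\min\left\{e^{\Omega(D)},\Omega\Big(\frac{sD^2}{\log s}\Big)\right\}\le M_s^*\le\min\left\{e^{O(D)},O(sD^2)\right\}\log s.$$

*Proof.* For (1), apply Theorem 4 with $s=m$ and $M=m\log_2(m+1)$. Both terms in its parentheses are $O(\log m)$. For the upper bound, use the moment version with $D$ a small multiple of $\log m$.

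For (2), Theorem 4 forces one of its two terms to be $\Omega(D)$. For the upper bound, use the smaller of the two summaries, with parameter a large multiple of $D$. $\square$

The symmetry assumption in Theorem 4 cannot be removed.

**Theorem 8.** *Under the conditions of Theorem 6, there is a deterministic procedure that reads the ballots once, in any order, stores $O(n^2\log^3K)$ of them, and has error $O(1/\sqrt{nd})$.*

The output of this procedure depends on the order of the ballots. An anonymous rule with the same error, at constant $\eta$, needs $\min\{e^{\Omega(\sqrt n)},\Omega(sn/\log s)\}$ bits. For $s\le\mathrm{poly}(n)$, this is within logarithmic factors of storing every voter's entire vector of win counts. The proof is in Appendix A.4.

### 3.4 Comparison with Datar et al. [2022]

Take $p=C\log n/n$ and run their algorithms on the whole electorate. BSR depends only on how often each answer pattern occurs on each star, so it is a tally rule with at most $n2^d=\mathrm{poly}(n)$ counters. FBSR needs these frequencies only for buckets of $\log_2n$ edges, so it uses $O(n^2)$ counters.

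Corollary 7 shows that other counters improve the error from $\sqrt{\log\log n/\log n}$ to $\log^{-3/2}n$. It also shows that, once $F\ge12m$, no choice of $m=\mathrm{poly}(n)$ counters, filter or final estimator does better.

Their model also lets the learner draw a random committee after the Byzantine voters are fixed, and ignore everyone else. Such a learner is not a rule in our sense, and it can afford to store a small committee's ballots. If it treats the members symmetrically, Theorem 4 applies with the committee as the electorate.

## 4 Conclusion and Further Work

A deterministic ranking procedure for a large electorate cannot be anonymous, have short summaries, and achieve polynomially small error against Byzantine voters all at once. Any two of these properties are compatible. For tally rules we found the optimal error up to constants.

Three questions remain. The two bounds on the cost per voter differ by a factor $\log^2s$. We have not determined the optimal dependence on $\eta$ as $\eta\to0$. Finally, we do not know whether a tally rule can reach error $O(\log^{-3/2}n)$ in polynomial time.

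## A Appendix

### A.1 Complex Weights

We first give a criterion for a complex kernel to be a contraction.

**Lemma 9.** *Let $q\ge2$. Let $\kappa(\omega,t)$ be a complex kernel on a product of probability spaces, with $\mathbb E_\omega\kappa=1$ for every $t$ and $\mathbb E_t\kappa=1$ for every $\omega$. Put*
$$\rho(t)=\sup_\omega|\kappa-1|+\sqrt q\,\sup_\omega|\mathrm{Im}\,\kappa|,\qquad\Lambda(t)=\|\kappa(\cdot,t)\|_{q'}^q\ge1.$$
*If $\mathbb E_t[\rho^2\Lambda]\le10^{-4}$, then $\varphi\mapsto\mathbb E_t[\kappa\varphi]$ has norm at most $1$ between the complex $L^{q'}$ spaces.*

*Proof.* By duality it suffices to take $\beta(\omega)$ with $\|\beta\|_q=1$, put $\Phi(t)=|\mathbb E_\omega\beta\kappa|^q$, and prove $\mathbb E_t\Phi\le1$. Hölder's inequality gives $\Phi\le\Lambda$.

After multiplying by a phase, we may assume $\beta_0:=\mathbb E\beta\in[0,1]$. Put $\Gamma=q(1-\beta_0)$ and $\xi=\mathrm{Re}\,\beta-1$. Since $\|\beta\|_2\le1$,
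$$\|\beta-1\|_2^2\le2\Gamma/q.$$
Also $|\beta|^q\ge|1+\xi|^q\ge1+q\xi+q^2\xi_+^2/4$. Taking expectations gives $\|\xi_+\|_2\le2\sqrt\Gamma/q$, and so
$$\|\xi\|_1=-\mathbb E\xi+2\mathbb E\xi_+\le(\Gamma+4\sqrt\Gamma)/q.$$
Write $\mathbb E_\omega\beta\kappa=\beta_0+V(t)$, where $V=\mathbb E_\omega[(\beta-1)(\kappa-1)]$. Then $\mathbb E_tV=0$, and the two bounds above give
$$q|V|^2\le2\Gamma\rho^2,\qquad q|\mathrm{Re}\,V|\le(\Gamma+4\sqrt\Gamma)\rho.\tag{1}$$

**Case $\Gamma\ge1$.** We have $|\beta_0+V|^2\le\beta_0+2|\mathrm{Re}\,V|+|V|^2$. By (1),
$$\Phi\le\exp\big(\Gamma(-\tfrac12+5\rho+\rho^2)\big).$$
This is at most $e^{-1/4}$ when $\rho\le1/25$. When $\rho>1/25$, we have $\Phi\le625\rho^2\Lambda$. Hence $\mathbb E\Phi\le e^{-1/4}+0.0625<1$.

**Case $\Gamma<1$.** Now $\beta_0\ge1/2$. Put $\zeta=\sqrt\Gamma\rho$ and $V_1=q\,\mathrm{Re}\,V/\beta_0$. By (1), $|V_1|\le10\zeta$ and
$$\Phi=\beta_0^q\left(1+\frac{2\,\mathrm{Re}\,V}{\beta_0}+\frac{|V|^2}{\beta_0^2}\right)^{q/2}\le\beta_0^q\,e^{V_1+4\zeta^2}.$$
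If $\zeta\le1/20$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\Phi\le\beta_0^q(1+V_1)+109\zeta^2$. If $\zeta>1/20$, then
$$\Phi-\beta_0^q(1+V_1)\le\Lambda+10\zeta\le600\zeta^2\Lambda.$$
Since $\mathbb EV_1=0$, we conclude that $\mathbb E\Phi\le\beta_0^q+600\,\Gamma\,\mathbb E[\rho^2\Lambda]\le e^{-\Gamma}+\Gamma/2\le1$. $\square$

*Proof of Lemma 5.* Give an object of weight $w$ a vector $t\in\mathbb R_+^d$ of independent exponential clocks. Its density is
$$\mu_w(t)=w^de^{-wT},\qquad T=t_1+\dots+t_d.$$
Assign a different clock to each edge at the object, and let the earlier clock win each edge. This produces a ballot with law $P_w$. Therefore $P_wf$ is the integral of $f(\text{ballot})$ against $\prod_i\mu_{w_i}$. By analytic continuation, the identity holds whenever all $\mathrm{Re}\,w_i>0$.

A real shift of $z$ does not change the law of $w^\omega(z)$, so take $z=iv$ with $|v|\le q^{-1/2}$. For one object, put
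$$w(z)=1+a\cos z,\qquad\bar\mu=\mathbb E_\omega\mu_{w(\omega)},\qquad\kappa(\omega,t)=\frac{\mu_{w(\omega+iv)}(t)}{\bar\mu(t)},$$
and let $t$ have law $\bar\mu$. Then $\mathbb E_t\kappa=\int\mu_{w(\omega+iv)}=1$. Also $\mathbb E_\omega\kappa=1$, by shifting the contour of a periodic entire function.

Suppose $\kappa$ satisfies the hypothesis of Lemma 9. Applying the contraction one coordinate at a time shows that its $n$-th tensor power is also a contraction. Under $\bar\mu^{\otimes n}$ the ballot has law $\nu$, so the lemma follows. It remains to check the hypothesis.

Write $\mu_{w(z)}/\mu_1=e^{\lambda(z)}$, where $\lambda(z)=d\log w(z)-(w(z)-1)T$. Put $Y=a|T-d|+4a^2d$. For $|\mathrm{Im}\,z|\le1$, the quantities $|w-1|$, $|w'|$ and $|w''|$ are at most $2a\le1/2$. On the disc $|w-1|\le2a$ we have $|d/w-T|\le Y/a$. It follows that
$$|\lambda|\le2Y,\qquad|\lambda'|\le2Y,\qquad|\lambda''|\le2Y+16a^2d\le6Y.$$
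Since $\lambda$ is real on the real axis, Taylor's theorem gives
$$|\mathrm{Im}\,\lambda(\omega+iv)|\le2Y/\sqrt q,\qquad\mathrm{Re}\,\lambda(\omega+iv)\le\lambda(\omega)+3Y/q.$$
Now $\kappa=e^{\lambda(\omega+iv)}/\mathbb E_\omega e^{\lambda(\omega)}$ is the exponential of a number of modulus at most $4Y$. Hence
$$\rho\le6Ye^{4Y},\qquad\mathbb E_\omega|\kappa|\le e^{3Y/q},\qquad\Lambda\le\sup_\omega|\kappa|\cdot(\mathbb E_\omega|\kappa|)^{q-1}\le e^{7Y}.$$
Using $\bar\mu\le e^{2Y}\mu_1$, we get $\mathbb E_t[\rho^2\Lambda]\le36\,\mathbb E_{\mu_1}[Y^2e^{17Y}]$.

Finally, $Y\le\gamma(1+|T-d|/\sqrt d)$. The Gamma moment generating function gives $\mathbb E_{\mu_1}e^{|T-d|/(2\sqrt d)}\le2e^{1/4}$. So for small $\gamma$ we have $\mathbb E_t[\rho^2\Lambda]=O(\gamma^2)$, uniformly in $d$ and $q$. Fix $\gamma$ so that this is at most $10^{-4}$. $\square$

### A.2 Failure of Short Summaries

We prove Theorem 4. Set
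$$\ell=\min\{s,\lceil2+M/\eta\rceil\},\qquad J=2+\frac{480M}{\eta\ell},\qquad q=2+\frac J{\log\ell},$$
$$R=q^{-1/2},\qquad N=\lceil\log_2(40\ell^2)\rceil,\qquad\tau=\frac{\eta R}{108N}.$$
Note that $\ell\ge2$, and that $J\le482$ unless $\ell=s$. Therefore
$$\frac NR=O\big(\log\ell+\sqrt{J\log\ell}\big)=O\left(\log\Big(2+\frac M\eta\Big)+\sqrt{\frac{M\log s}{\eta s}}\right).$$
It thus suffices to prove the theorem with $\delta=a\tau/200$.

**Step 1: Hiding one ballot.** Fix a ballot $x_0$. Let $U$ consist of $\ell-1$ independent ballots from $\nu$ and $s-\ell$ copies of $x_0$. Draw $X\sim\nu$ independently, and let $S=[U+X]$ be the equivalence class of the resulting profile of size $s$.

The entropy of $S$ is at most $M$, and $S$ is a symmetric function of $\ell$ i.i.d. ballots. Superadditivity of mutual information gives $I(X;S)\le M/\ell$.

For $\sigma$ in the support of $S$, define
$$L(x,\sigma)=\frac{\Pr([U+x]=\sigma)}{\Pr(S=\sigma)},\qquad\mathrm{rare}(x)=\Pr_U\big(L(x,[U+x])>e^J\big).$$
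Under the product of the two marginals, the nonnegative function $L\log L-L+1$ has mean $I(X;S)$. It exceeds $(J-1)L$ wherever $L>e^J$. Hence
$$\mathbb E_\nu\,\mathrm{rare}\le\frac{I(X;S)}{J-1}\le\frac\eta{480}.\tag{2}$$

Let $\mathcal G$ be the set of real functions on profiles of size $s$ that

- are constant on equivalence classes,
- change by at most $1$ when one ballot is replaced, and
- vanish on the profile consisting of $s$ copies of $x_0$.

Every $g\in\mathcal G$ satisfies $|g(U+x)|\le\ell$. Define
$$\beta_U(x)=\mathbf 1\{L(x,[U+x])\le e^J\},\qquad f_g(x)=\mathbb E_U\big[(g(U+x)-g(U+x_0))\,\beta_U(x)\big].$$
Then
$$|f_g|\le1,\qquad\big|\mathbb E_U[g(U+x)-g(U+x_0)]-f_g(x)\big|\le\mathrm{rare}(x).\tag{3}$$
With $\alpha_\sigma(x)=L(x,\sigma)\mathbf 1\{L(x,\sigma)\le e^J\}$, we can also write
$$f_g=\sum_\sigma\Pr(S=\sigma)\,g(\sigma)\,\alpha_\sigma-\mathbb E_U\big[g(U+x_0)\,\beta_U\big].$$

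The functions $\alpha_\sigma$ and $\beta_U$ do not depend on $g$. Since $0\le\alpha_\sigma\le e^J$ and $\mathbb E_\nu\alpha_\sigma\le1$, we have $\|\alpha_\sigma\|_{q'}\le e^{J/q}\le\ell$. Also $\|\beta_U\|_{q'}\le1$. The triangle inequality and Lemma 5 now give, for $|z|\le R$,
$$\mathbb E_\omega\sup_{g\in\mathcal G}\big|P_{w^\omega(z)}f_g\big|\le\ell(\ell+1)\le2\ell^2.\tag{4}$$

**Step 2: Choosing two weight vectors.** Put $w=w^\omega(0)$ and $w'=w^\omega(\tau)$. Both have skew at most $2$.

Form $\lfloor n/2\rfloor$ disjoint pairs of objects. Call a pair *split* if $\sin(\omega_i+\tau/2)$ is at least $1/2$ for one member and at most $-1/2$ for the other. We claim that some $\omega$ satisfies all of the following.

- (a) The mean of $\sup_g|P_{w^\omega(z)}f_g|$ over the circle $|z|=R$ is at most $40\ell^2$.
- (b) $P_w\,\mathrm{rare}+P_{w'}\,\mathrm{rare}\le\eta/12$.
- (c) At least one ninth of the pairs are split.

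By (4), (2) and Markov's inequality, (a) and (b) each fail with probability at most $1/20$. A pair is split with probability $2/9$, so (c) holds with probability at least $1/8$. Since $1/8>1/10$, the claim follows. Fix such an $\omega$.

We have $w_i-w_i'=2a\sin(\tau/2)\sin(\omega_i+\tau/2)$. On a split pair, $\log(w_i/w_i')$ is therefore at least $a\tau/4$ for one member and at most $-a\tau/4$ for the other. Normalization shifts all these logarithms by the same constant. So each split pair contributes at least $a^2\tau^2/8$ to $\sum_i\log^2(\tilde\pi_i/\tilde\pi_i')$.

There are at least $n/27$ split pairs, and all entries of $\tilde\pi$ and $\tilde\pi'$ lie in $[1/(2n),2/n]$. Thus
$$\|\tilde\pi-\tilde\pi'\|\ge\frac{a\tau}{30\sqrt n}>\delta\big(\|\tilde\pi\|+\|\tilde\pi'\|\big).\tag{5}$$

**Step 3: One ballot has little effect.** Fix $g\in\mathcal G$ and let $h(z)=P_{w^\omega(z)}f_g$. By (3), $|h|\le1$ on the real axis. By (a) and Cauchy's formula, the $j$-th Taylor coefficient of $h$ at $0$ is at most $2^NR^{-j}$ in absolute value.

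Let $Q$ be the Taylor polynomial of degree $N$. On $[-R/2,R/2]$ we have $|h-Q|\le1$, and so $|Q|\le2$. Bernstein's inequality then gives, for $|t|\le R/4$,
$$|Q'(t)|\le\frac{2N}{\sqrt{R^2/4-t^2}}\le\frac{5N}R.$$
On the same interval, $|(h-Q)'|\le(4/R)\,2^N\sum_{j>N}j4^{-j}\le4/R$. Hence $|h(\tau)-h(0)|\le9N\tau/R=\eta/12$. Combining this with (3) and (b),
$$\big|\mathbb E_{U,\,x\sim P_w}\,g(U+x)-\mathbb E_{U,\,x\sim P_{w'}}\,g(U+x)\big|\le\eta/6\qquad\text{for all }g\in\mathcal G.\tag{6}$$

**Step 4: A distance on profiles.** For profiles $A,A'$ of size $K-F$, let $\mathrm{dist}(A,A')$ be the least $j<F$ such that $A+B\equiv A'+B'$ for some $B,B'$ of size $j$. If there is no such $j$, set it to $F$.

Equivalence is preserved when the same ballots are added to both sides. If $A+B\equiv A'+B'$ and $A'+C\equiv A''+C'$ with $|B|+|C|<F$, then
$$A+B+C\equiv A'+B'+C\equiv A''+B'+C'.$$
So $\mathrm{dist}$ satisfies the triangle inequality. Equivalent profiles are at distance $0$. Profiles differing in one ballot are at distance at most $1$, because each can be given the ballot it lacks.

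If no $(w,\delta)$-safe profile exists, the theorem holds. Otherwise, let $\psi(A)$ be the distance from $A$ to the set of $(w,\delta)$-safe profiles. Two profiles at distance less than $F$ have Byzantine completions with the same output. By (5), it follows that
$$\psi=0\ \text{ on $(w,\delta)$-safe profiles},\qquad\psi=F\ \text{ on $(w',\delta)$-safe profiles}.$$

**Step 5: Replacing the good ballots.** Start with $K-F$ independent ballots from $P_w$, and proceed in three stages.

1. Replace $s-1$ of them by $U$.
2. Change the law of the others from $P_w$ to $P_{w'}$, one at a time.
3. Replace $U$ by $s-1$ ballots from $P_{w'}$.

The first and last stages each change $\mathbb E\psi$ by at most $s-1$.

In a step of the second stage, let $A_0$ be the random profile of all ballots other than $U$ and the changing one. Up to an additive constant, $g(A)=\mathbb E\psi(A+A_0)$ belongs to $\mathcal G$. By (6), the step changes $\mathbb E\psi$ by at most $\eta/6$. In total,
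$$|\mathbb E_w\psi-\mathbb E_{w'}\psi|\le2s+K\eta/6\le F/3.$$

So either $\mathbb E_w\psi\ge F/3$ or $\mathbb E_{w'}\psi\le2F/3$. For the corresponding weight vector, safety requires $\psi$ to deviate from its mean by at least $F/3$ in a fixed direction. By McDiarmid's inequality, this has probability at most $e^{-2F^2/(9K)}=e^{-2\eta^2K/9}$. $\square$

### A.3 Analysis of Algorithm 1

Constants in this section depend only on $\epsilon$ and $b$. Write $\bar Z_j=P_wZ_j$ and $\bar y=P_wy$.

**Lemma 10.** *Under $P_w$, for large $n$:*

1. *$\mathrm{Var}\,Z_j\le1/2$.*
2. *$\mathrm{Var}\langle u,y\rangle\le5/n$ for every unit vector $u$.*
3. *$\sqrt n\,\bar y_j=\varrho_je^{i\bar Z_j/r}+O(n^{-1/2})$ for some $\varrho_j\in[3/4,1]$.*

*Proof.* We have $Z_j=\text{const}+\sum_ec_{je}x_e$, where $\sqrt d\,c_{je}$ is the difference of $h_j$ across the edge $e$. The Laplacian has norm at most $2d$. Hence
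$$c_{je}^2\le\frac8{nd},\qquad\sum_e\Big|\sum_jv_jc_{je}\Big|^2\le2\|v\|^2\quad\text{for all }v\in\mathbb C^n.$$
In particular $\sum_ec_{je}^2\le2$, which proves (1).

For (2), put $v_j=u_j^*e^{iZ_j(x)/r}$, so that $\|v\|=1$. By Taylor's theorem, flipping $x_e$ changes $\langle u,y\rangle$ by at most
$$\frac1{\sqrt n}\left(\Big|\sum_jv_jc_{je}\Big|+\frac4{d\sqrt n}\right).$$
There are at most $nd/2$ edges, so the squares of these changes sum to at most $20/n$. The Efron-Stein inequality bounds the variance by a quarter of this.

For (3), independence of the edges gives
$$P_we^{i(Z_j-\bar Z_j)/r}=\exp\left(-\frac{\mathrm{Var}\,Z_j}{2r^2}+O\Big(\sum_e|c_{je}|^3\Big)\right).$$
The error term is $O(n^{-1/2})$, and the main term lies in $[-1/4,0]$. $\square$

**Lemma 11.** *Suppose that each histogram median is within $r$ of $\bar Z_j$, and that $|t_u-\langle u,\bar y\rangle|\le\Delta$ for all $u\in\mathcal U$. Then Steps 4–6 give relative error $O((\Delta+n^{-1/2})/\sqrt d)$.*

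*Proof.* Step 4 ensures $|\langle u,\hat y-\bar y\rangle|\le2\Delta$ on the net, so $\|\hat y-\bar y\|\le4\Delta$.

In Step 5, minimize $|\varrho e^{i\hat Z_j/r}-\sqrt n\,\hat y_j|$ over $\varrho\in[3/4,1]$ and $\hat Z_j$ within $r$ of the median. The pair $(\varrho_j,\bar Z_j)$ is feasible. Two feasible phases differ by at most $2$, so the corresponding complex numbers are at least half that difference apart. By Lemma 10(3),
$$|\hat Z_j-\bar Z_j|=O\big(\sqrt n\,|\hat y_j-\bar y_j|+n^{-1/2}\big).$$
Thus $\hat W=\sqrt d\sum_j\hat Z_jh_j$ is within $O(\sqrt{nd}\,(\Delta+n^{-1/2}))$ of the expected win counts.

Let $\Theta$ be the convex set of log-weight vectors with sum $0$ and range at most $\log b$. Let $\bar W(\theta)$ denote the expected win counts. In Step 6, choose $\hat\theta\in\Theta$ to minimize $\|\bar W(\hat\theta)-\hat W\|$.

The logistic function has slope at least $1/(4b)$ on $[-\log b,\log b]$. For the true $\theta$, this gives
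$$\langle\bar W(\hat\theta)-\bar W(\theta),\hat\theta-\theta\rangle\ge\frac{\lambda_2}{4b}\|\hat\theta-\theta\|^2.$$
Hence $\|\hat\theta-\theta\|=O(\sqrt{n/d}\,(\Delta+n^{-1/2}))$. Finally, the map $\theta\mapsto\tilde\pi$ is $(b/n)$-Lipschitz on $\Theta$, and $\|\tilde\pi\|\ge n^{-1/2}$. $\square$

*Proof of Theorem 6.* Let $\xi$ be a statistic of one ballot with $P_w(\xi-\xi_0)^2\le\sigma^2$. Call a ballot *near* if $|\xi-\xi_0|\le\sigma\sqrt{8/\epsilon}$. A good ballot fails to be near with probability at most $\epsilon/8$.

By Hoeffding's inequality, at most an $\epsilon/4$ fraction of the good ballots fail, except with probability $e^{-\epsilon^2K/64}$. In that case, whatever the adversary does,
$$\text{at least a }\tfrac12+\tfrac\epsilon4\text{ fraction of all $K$ ballots are near.}\tag{7}$$
We use (7) for $e^{O(n)}$ statistics. Since $K\ge Cn$, it holds for all of them with probability $1-e^{-cK}$.

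Applied to $Z_j$, (7) places each histogram median within $2/\sqrt\epsilon+1/2\le r$ of $\bar Z_j$. Since $|Z_j|\le n$, the histograms take at most $3n^2$ counters. By Lemma 11, it remains to achieve $\Delta=O(1/D)$ with each summary.

**Moment version.** The Fejér kernel
$$\varphi(2\sin\vartheta)=\left(\frac{\sin D\vartheta}{D\sin\vartheta}\right)^2$$
defines a polynomial $\varphi$ of degree $2D-2$. On $[-2,2]$ it is nonnegative and satisfies
$$1-D^2v^2\le\varphi(v)\le\min\{1,4/(Dv)^2\}.$$
For $t\in[-1,1]$, let $G_u(t)$ be the average of $\varphi(\langle u,y(x)\rangle-t)$ over all $K$ ballots.

Apply (7) to $\langle u,y\rangle$, for which the near radius is $r_0=\sqrt{40/(\epsilon n)}$. Choose $c$ so that $D^2r_0^2\le\epsilon/4$. Then $G_u(\langle u,\bar y\rangle)\ge1/2$. On the other hand,
$$G_u(t)\le\tfrac12-\tfrac\epsilon8\qquad\text{whenever }|t-\langle u,\bar y\rangle|\ge r_0+\sqrt{32/\epsilon}/D.$$
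We may therefore take $t_u$ to be a maximizer of any continuous approximation to $G_u$ with uniform error at most $\epsilon/20$.

The polynomial $v\mapsto\varphi(v-t)$ is bounded by $1$ on $[-1,1]$. Its Chebyshev expansion shows that its coefficients have absolute sum $e^{O(D)}$. So it is enough to know the averages of $\langle u,y\rangle^l=\langle u^{\otimes l},y^{\otimes l}\rangle$, for $l\le2D$, to accuracy $3\zeta$ for a suitable $\zeta=e^{-O(D)}$.

Since $y$ depends only on the win counts, the unit vectors $u^{\otimes l}$ and $y(x)^{\otimes l}$ number $e^{O(n\log n)}$. By the lemma of Johnson and Lindenstrauss [1984], for each $l$ there is a linear map $\Pi_l$ into dimension $O(\zeta^{-2}n\log n)$ that preserves all their inner products to within $\zeta$.

Round $\Pi_ly(x)^{\otimes l}$ to Euclidean accuracy $\zeta$, which takes $O(D+\log n)$ bits per coordinate. Keep one counter for each bit. These counters determine the average rounded vector. Its inner product with $\Pi_lu^{\otimes l}$ gives the required moment to within $3\zeta$. The total number of counters is at most $n^2e^{CD}$.

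**Record version.** Independently for each possible ballot $x$, draw $D^2$ independent pairs $(I,\chi)$. Here $I$ is uniform among the $2n$ real coordinates, and $\chi\in\{\pm1\}$ has conditional mean $\sqrt n\,y_I(x)$. These pairs form the record of $x$.

Let $y^\circ(x)$ be the average of the vectors $2\sqrt n\,\chi e_I$. For every unit vector $u$,
$$\mathbb Ey^\circ(x)=y(x),\qquad\mathbb E\langle u,y^\circ(x)-y(x)\rangle^2\le2/D^2,\qquad\langle u,y^\circ(x)-y(x)\rangle^2\le9n.$$

We now fix the records once and for all. For given $w$ and $u$, the quantity $P_w\langle u,y^\circ-y\rangle^2$ is a weighted sum of independent terms. Its squared weights satisfy $\sum_xP_w(x)^2\le(b/(1+b))^{|E|}=e^{-\Omega(n)}$. By Hoeffding's inequality, it exceeds $2/D^2+1/n$ with probability $\exp(-e^{\Omega(n)})$.

Take a union bound over $\mathcal U$ and over a grid of mesh $n^{-5}$ for the log-weights in $[0,\log b]^n$. This involves $e^{O(n\log n)}$ events. Every admissible $P_w$ is within total variation $n^{-3}$ of the law at a grid point. So some fixed choice of records satisfies
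$$P_w\langle u,y^\circ-y\rangle^2\le2/D^2+2/n\qquad\text{for all admissible $w$ and all }u\in\mathcal U.$$

By Lemma 10(2), $P_w\langle u,y^\circ-\bar y\rangle^2=O(1/D^2)$. Let $t_u$ be the median of $\langle u,y^\circ\rangle$ over all ballots. Then (7) gives $\Delta=O(1/D)$.

The rule depends only on the histograms and the multiset of records. Each record has at most $(4n)^{D^2}$ possible values, which gives the bound on $M_s$. $\square$

### A.4 Dropping Anonymity

*Proof of Theorem 8.* We use the standard merge-and-halve construction of deterministic samples [Bagchi et al., 2007]. Consider the sets of ballots $\{x:Z_j(x)\le t\}$ and $\{x:\langle u,y(x)\rangle\le t\}$, for $j\le n$, $u\in\mathcal U$ and $t\in\mathbb R$. There are $e^{O(n^2)}$ distinct such sets.

Given any $2m$ ballots, pair them and keep a random member of each pair with doubled weight. By Hoeffding's inequality and a union bound, some outcome changes the count of every one of these sets by $O(n\sqrt m)$. Such an outcome can be found deterministically by exhaustive search.

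Keep one buffer for each weight $2^l$, and insert arriving ballots with weight $1$. When a buffer holds $2m$ ballots, halve it as above and move the survivors to the next buffer.

Buffer $l$ is halved at most $K/(2^{l+1}m)$ times, and each halving causes error $O(2^ln\sqrt m)$. The total error on each set is thus $O(Kn\log K/\sqrt m)$. This is below $\epsilon K/8$ for $m=\lceil Cn^2\log^2K\rceil$.

By (7), the weighted median of each statistic is then a near value. Lemma 11 applies to these medians with $\Delta=O(n^{-1/2})$, and gives error $O(1/\sqrt{nd})$. The buffers hold $O(m\log K)=O(n^2\log^3K)$ ballots. $\square$
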